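# Sharp Dimension-Free Coverage of Bayesian Risk Value Functions under Full-Support Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how likely the value of a Bayesian Risk Markov Decision Process (BRMDP) is to overestimate the true return when the data are finite. Existing guarantees use a union bound, so they deteriorate linearly in the number of states. We show that under any Dirichlet prior that gives every transition a fixed positive pseudo-count, the entire nested recursion is, to first order, as reliable as one Bellman backup. This holds uniformly over the number of states, the discount factor, the rewards, the policy and the data, and it includes posteriors that are not log-concave, such as those from the Jeffreys prior. For the nested quantile at risk level $\alpha$, the worst-case posterior probability of overestimation is $(1+o(1))(1-\alpha)$ as $\alpha\to1$. For the nested Conditional Value at Risk with the uniform prior, it is $(\frac12+o(1))(1-\alpha)$, and it never exceeds $8(1-\alpha)$. Full support cannot be dropped: if the prior is restricted to a known set of transitions, the worst-case probability equals one at every risk level.

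## 1. Introduction

A policy learned from limited data is often deployed together with an estimate of its return. An estimate that is too high can lead to the deployment of a poor policy, so model-based reinforcement learning (RL) often reports a deliberately pessimistic value. The Bayesian Risk Markov Decision Process (BRMDP) produces such a value by applying a risk measure, taken over the posterior of the model, inside every Bellman backup.

Wang and Zhou (2025) explain this pessimism through a central limit theorem. They use the Conditional Value at Risk (CVaR) and a uniform Dirichlet prior. For a fixed MDP and $N\to\infty$ observations, the Bayesian risk value is asymptotically normal around the true value, with a negative bias of order $N^{-1/2}$. This does not say whether the value is an underestimate for the data actually at hand, when many states have been visited rarely or never. The prior vanishes from the limit, and they regard its choice as inessential.

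We therefore ask: *for the worst MDP and the worst dataset, what is the posterior probability that the Bayesian risk value exceeds the true return?* One backup overestimates with probability at most $1-\alpha$. A BRMDP has one backup per state, and a model that is unfavorable at a state can also keep the process there for a long time. It is thus natural to expect the answer to grow with the number of states or with the horizon. We show that it does not, and that the support of the prior is the reason.

Our contributions are as follows.

1. We prove that if every backup overestimates with probability at most $\beta$, then the return is overestimated with probability at most $(1+o(1))\beta$ as $\beta\to0$. The $o(1)$ term depends only on $\beta$ and the smallest prior pseudo-count, which may be any positive number. For pseudo-counts of at least one, we also prove the explicit bound $15\beta$.

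2. We determine the worst-case overestimation probability to first order, for the nested quantile under every symmetric Dirichlet prior and for the nested CVaR under the uniform prior. A simple example shows that these guarantees fail without full support.

### Related Work

Bayesian risk optimization was introduced by Zhou and Xie (2015), and its asymptotics were developed by Wu et al. (2018). Lin et al. (2022) and Wang and Zhou (2023) extended it to MDPs.

The closest results concern the percentile criterion of Delage and Mannor (2010), which asks for a return guaranteed with a prescribed posterior probability. Petrik and Russel (2019) obtain such a guarantee by dividing the allowed error among all state-action pairs. Lobo et al. (2023, Proposition 3.2) use the nested quantile and bound the overestimation probability by $|\mathcal S|(1-\alpha)$. Song et al. (2026, Proposition 1) use independence to improve this to $1-\alpha^{|\mathcal S|}$. Both bounds control all states simultaneously. The percentile criterion needs only the return from the initial distribution, as Lobo et al. point out, and for that return we remove the dependence on $|\mathcal S|$.

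Our proofs use the Markov chain tree theorem (Anantharam and Tsoucas, 1989) and standard facts about log-concave functions. The role of the total Dirichlet weight leaving a set of states is familiar from random walks in Dirichlet environments (Tournier, 2009). Bounding each error by its share of a total, conditionally on all other coordinates, resembles arguments for the false discovery rate (Benjamini and Yekutieli, 2001).

## 2. Bayesian Risk-Averse Formulation

Consider an MDP with finite state space $\mathcal S$, finite action space, and discount factor $\gamma\in(0,1)$. The reward $r(s,a)$ is known. Fix an initial distribution $\nu$ and a deterministic policy $\pi$, which may depend on the data. Write $r_s=r(s,\pi(s))$, and let $P_s$ be the unknown transition vector at $(s,\pi(s))$. All probabilities below are posterior probabilities.

**Assumption 1.** The rows $P_s$ are independent, and $P_s$ is Dirichlet with parameters $\psi_{sj}\ge\kappa>0$ for all $j\in\mathcal S$.

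Assumption 1 holds for every dataset, however adaptively collected, if the prior gives each transition the pseudo-count $\kappa$. The prior of Wang and Zhou (2025) has $\kappa=1$, and the Jeffreys prior has $\kappa=1/2$. For $\kappa<1$ the posterior need not be log-concave.

The true value function $V^\pi=(I-\gamma P)^{-1}r$ is random under the posterior. For $\alpha\in(0,1)$, let $\rho$ be either the $(1-\alpha)$-quantile $\operatorname{VaR}_{1-\alpha}$ or
$$\operatorname{CVaR}_\alpha(Z)=\mathbb E[Z\mid Z\le\operatorname{VaR}_{1-\alpha}(Z)].$$
The Bayesian risk value function is the unique solution of
$$V^{\psi,\pi}(s)=r_s+\gamma\,\rho\big(P_s^\top V^{\psi,\pi}\big),\qquad s\in\mathcal S.$$
We study the *overestimation probability* $\mathbb P(\nu^\top V^\pi<\nu^\top V^{\psi,\pi})$.

For a deterministic vector $v$, define the Bellman residuals
$$\xi_s=r_s+\gamma P_s^\top v-v(s).$$
We call $v$ **$\beta$-safe** if $\mathbb P(\xi_s<0)\le\beta$ for every $s$. For both choices of $\rho$, the vector $V^{\psi,\pi}$ is $(1-\alpha)$-safe.

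## 3. Finite-Sample Coverage of BRMDP

Our main result compares the whole recursion with a single backup.

**Theorem 1 (Dimension-free coverage).** *There are constants $C,c,\beta_0>0$, depending only on $\kappa$, with the following property. Under Assumption 1, for every $\beta\in(0,\beta_0]$ and every $\beta$-safe vector $v$,*
$$\mathbb P\big(\nu^\top V^\pi<\nu^\top v\big)\le\beta\Big(1+C\big(\log\tfrac1\beta\big)^{-c}\Big).$$

The bound involves neither $|\mathcal S|$, nor $\gamma$, nor the amount of data. It applies in particular to the optimal policy of the BRMDP. Since that policy's true value is at most the true optimal value, the optimal Bayesian risk value is a credible lower bound for both.

**Proof Outline.** By the Markov chain tree theorem, overestimation occurs exactly when a sum over rooted spanning trees is negative. Each state contributes either a surplus or a deficit, and we bound the expected ratio of each deficit to the total surplus.

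Full support is used twice.

* A state with many non-descendants in a tree can be attached to any of them, so the surplus cannot collapse when that state's row is unfavorable. Each tree has only a few states with few non-descendants.
* Every row has positive weight on the state that minimizes $v$. This implies that two states cannot, in a typical model, both be able to overturn the total surplus.

Consequently the expected number of critical states is at most $1+o(1)$. Each costs at most $\beta$, and all remaining states together cost $o(\beta)$. The complete proof is in Appendix B.1. ∎

The remainder in Theorem 1 decays slowly, and we have not computed its constants. The next bound can be used at any risk level.

**Theorem 2 (Explicit bound).** *Suppose Assumption 1 holds with $\kappa\ge1$. For every $\beta\in(0,1)$ and every $\beta$-safe vector $v$,*
$$\mathbb P\big(\nu^\top V^\pi<\nu^\top v\big)\le15\beta.$$

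The proof is in Appendix B.2.

## 4. Worst-Case Overestimation Probability

Consider the symmetric prior with pseudo-count $\kappa$. Let $e^{\rm VaR}_\kappa(\alpha)$ and $e^{\rm CVaR}_\kappa(\alpha)$ be the suprema of the overestimation probability over all finite MDPs, discount factors, policies, initial distributions and datasets. Define
$$m_\alpha=1+\frac{\alpha\log\alpha}{1-\alpha}=\sum_{i\ge1}\frac{(1-\alpha)^i}{i(i+1)},\qquad\beta_\alpha=1-e^{-m_\alpha}.$$
Note that $\beta_\alpha\sim(1-\alpha)/2$ as $\alpha\to1$.

**Theorem 3 (Worst case).**

1. *For every $\kappa>0$, as $\alpha\to1$,*
$$e^{\rm VaR}_\kappa(\alpha)=(1+o(1))(1-\alpha),\qquad e^{\rm CVaR}_\kappa(\alpha)\le(1+o(1))(1-\alpha).$$
2. *For the uniform prior, $\beta_\alpha\le e^{\rm CVaR}_1(\alpha)\le8(1-\alpha)$ for all $\alpha\in(0,1)$. As $\alpha\to1$,*
$$e^{\rm CVaR}_1(\alpha)=\big(\tfrac12+o(1)\big)(1-\alpha).$$

Thus there is a universal $\alpha_0<1$ such that, for all $\alpha\ge\alpha_0$, the Bayesian risk value of Wang and Zhou (2025) is a lower bound with posterior probability at least $\alpha$, in every MDP and after any data.

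For a target error $\delta$, it always suffices to take $1-\alpha=\delta/8$. The bias in their limit theorem is proportional to $\phi(\Phi^{-1}(\alpha))/(1-\alpha)\sim\sqrt{2\log(1/(1-\alpha))}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. This calibration therefore replaces the factor $\sqrt{\log(|\mathcal S|/\delta)}$ caused by a union bound with $\sqrt{\log(8/\delta)}$.

**Remark.** It matters that we consider one initial distribution. If $r$ is not constant and $\gamma\downarrow0$, then
$$\frac{V^\pi(s)-V^{\psi,\pi}(s)}{\gamma}\to P_s^\top r-\rho(P_s^\top r).$$
For the quantile, the probability that some state is overestimated then tends to $1-\alpha^{|\mathcal S|}$. So the simultaneous bound of Song et al. (2026) cannot be improved.

The following example shows that Theorem 3 does not follow from independence and the shape of each row's posterior alone.

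**Proposition 4 (Role of full support).** *Fix $\alpha\in(0,1)$, $\kappa\in(0,1]$ and either risk measure. Suppose the prior may assign pseudo-count $\kappa$ only to a known set of possible transitions. Then the supremum of the overestimation probability is one.*

The proofs of Theorem 3 and Proposition 4 are in Appendices B.3 and B.4.

## 5. Conclusion

Under a full-support Dirichlet prior, nesting a risk measure across states and time costs nothing to first order in posterior coverage. The risk level can be chosen without knowing the size or the horizon of the problem. The support of the prior, which does not appear in the large-sample limit, is essential for this.

The guarantee is Bayesian: it holds conditionally on the data, and hence on average over the prior, but we do not claim it for each fixed transition kernel. It also requires independent rows, so it does not cover parameters shared across states. The exact leading constant for CVaR when $\kappa<1$ remains open.

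## Appendix A. Spanning-Tree Representation

Let $G_{sj}\sim\operatorname{Gamma}(\psi_{sj},1)$ be independent, and write $G_s(D)=\sum_{j\in D}G_{sj}$. We may take $P_s(j)=G_{sj}/G_s(\mathcal S)$. Put
$$y_{sj}=r_s+\gamma v(j)-v(s),\qquad X_s=\sum_jy_{sj}G_{sj}=G_s(\mathcal S)\,\xi_s,$$
$$Q_{sj}=\gamma G_{sj}+(1-\gamma)\nu_jG_s(\mathcal S).$$

A *tree with root $u$* assigns a parent $T(s)$ to each $s\ne u$, so that following parents always leads to $u$. Its weight is $\prod_{s\ne u}Q_{s,T(s)}$. Let $\tau_u>0$ be the total weight of the trees with root $u$. Define
$$A_s=\tau_sX_s^+,\qquad B_s=\tau_sX_s^-,\qquad A=\sum_sA_s,\qquad b_s=\min\{1,B_s/A\},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. Thus $A$ is the sum over all trees of the tree weight times $X^+_{\rm root}$.

We write $\mathbb E_s$ for expectation over the row $G_s$ with all other rows fixed. A *nonnegative form* is a linear function of one row with nonnegative coefficients, which may depend on the other rows. The weight $\tau_s$ does not depend on $G_s$, and $A-A_s$ is a nonnegative form in $G_s$.

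Call $s$ *risky* if $\mathbb P(X_s<0)>0$. Fix a state $j_0$ that minimizes $v$. For every risky $s$,
$$y_{sj_0}=\min_jy_{sj}<0.\tag{1}$$

**Lemma A.1.** $\displaystyle\mathbb P(\nu^\top V^\pi<\nu^\top v)\le\sum_{s\text{ risky}}\mathbb E\,b_s.$

*Proof.* Let $d^\top=(1-\gamma)\nu^\top(I-\gamma P)^{-1}$. Then
$$(1-\gamma)\,\nu^\top(V^\pi-v)=\sum_sd_s\xi_s.\tag{2}$$
The vector $d$ is the stationary distribution of $\gamma P+(1-\gamma)\mathbf 1\nu^\top$, whose entries are $Q_{sj}/G_s(\mathcal S)>0$. The Markov chain tree theorem states that the stationary mass of $s$ is proportional to the sum, over trees with root $s$, of the product of the transition probabilities along the tree. Hence $d_s\propto\tau_sG_s(\mathcal S)$, and (2) is negative exactly when $\sum_sB_s>A$. On that event $\sum_sb_s\ge1$. Finally, $b_s=0$ almost surely if $s$ is not risky. ∎

For a tree $T$, let $D_s(T)$ be the set of states outside the subtree of $s$, where the subtree includes $s$ itself. Given an integer $k\ge1$, call $s$ *high* in $T$ if $|D_s(T)|<k$. The root is always high. Let $H_s$ be the contribution to $A$ of the trees in which $s$ is high.

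**Lemma A.2.** *We have $\sum_sH_s\le kA$. Moreover, $H_s-A_s$ is a nonnegative form in $G_s$, and*
$$A-H_s=\sum_{|D|\ge k}w_DG_s(D),$$
*with coefficients $w_D\ge0$ that do not depend on $G_s$.*

*Proof.* In a given tree, take a high state $s$ of maximal depth. All other high states lie in $D_s(T)$, so there are at most $k$ high states.

Next, group the trees not rooted at $s$ by their edges other than the edge leaving $s$. Within a group, the root and the set $D=D_s(T)$ are fixed, and the parent of $s$ ranges over exactly $D$. Summing over the parent gives the factor $\gamma G_s(D)+(1-\gamma)\nu(D)G_s(\mathcal S)$. Both remaining claims follow. ∎

**Lemma A.3.** *For $s\ne t$ there are $F>0$ and $h_j\in[0,1]$, not depending on $G_s$ or $G_t$, such that*
$$\tau_s=F\sum_jh_jG_{tj},\qquad\tau_t=F\sum_j(1-h_j)G_{sj}.$$

*Proof.* Let $F$ be the total weight of the spanning forests with exactly two roots, $s$ and $t$. Let $F_j$ be the weight of those in which $j$ belongs to the tree of $s$. Deleting the edge leaving $t$ gives $\tau_s=\sum_jQ_{tj}F_j$. Likewise $\tau_t=\sum_jQ_{sj}(F-F_j)$. Take $h_j=\big(\gamma F_j+(1-\gamma)\sum_i\nu_iF_i\big)/F$. ∎

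## Appendix B. Technical Proofs

### B.1 Proof of Theorem 1

We may assume $\kappa\le1$. In this subsection, $C$ and $c$ denote positive constants that depend only on $\kappa$, and $\beta$ is sufficiently small in terms of $\kappa$. Put
$$\Lambda=\log(1/\beta),\qquad\eta=\Lambda^{-1/2}.$$

The first three lemmas concern a single risky row, so we drop the index $s$. Thus $X=\sum_jy_jG_j$ and $0<\mathbb P(X<0)\le\beta$. Let
$$\mu=\mathbb EX^+,\qquad\sigma^2=\operatorname{Var}X=\sum_j\psi_jy_j^2.$$
For $p\in\{\kappa/2,1\}$, we will use
$$\sup_{z\ge2p}\frac{z^p\,\Gamma(z-p)}{\Gamma(z)}\le C,\tag{3}$$
which holds because the ratio is continuous and tends to one.

**Lemma B.1.** *We have $\sigma\le C\mu$ and $\max_j|y_j|\le C\mu$. For $\varepsilon\in(0,1)$ and every nonnegative form $L$,*
$$\mathbb P(X<\varepsilon\mu)\le\beta+C\varepsilon^{\kappa/4},\qquad\mathbb P(L<\varepsilon\,\mathbb EL)\le C\varepsilon^{\kappa/2}.$$

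*Proof.* If $L\ne0$, then $L/\mathbb EL$ is a convex combination of the variables $G_j/\psi_j$. Jensen's inequality and (3) give $\mathbb E(L/\mathbb EL)^{-\kappa/2}\le C$. Markov's inequality proves the last claim.

Since $\psi_j/\kappa\ge1$, the characteristic function $\varphi$ of $X$ satisfies, for $t>0$,
$$|\varphi(t)|=\prod_j(1+t^2y_j^2)^{-\psi_j/2}\le(1+t^2\sigma^2)^{-\kappa/2}\le(t\sigma)^{-\kappa/2}.$$
Esseen's (1968) inequality states that $\mathbb P(x\le X\le x+h)\le Ch\int_0^{1/h}|\varphi(t)|\,dt$. It follows that
$$\mathbb P(X<\varepsilon\sigma)\le\beta+C\varepsilon^{\kappa/2}.\tag{4}$$
Taking $\varepsilon$ to be a small constant gives $\mu\ge c\sigma$. Also $|y_j|\le\sigma/\sqrt\kappa$.

For the remaining claim we may assume $\varepsilon\le1/16$. If $\mu\le\sigma/\sqrt\varepsilon$, apply (4) with $\sqrt\varepsilon$. Otherwise, $\mu\le(\mathbb EX)^++\sigma$ gives $\mathbb EX\ge3\mu/4$. Chebyshev's inequality then gives $\mathbb P(X<\varepsilon\mu)\le4\sigma^2/\mu^2\le4\varepsilon$. ∎

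**Lemma B.2.** $\mathbb EX^-\le2\beta\eta\mu.$

*Proof.* Let $Y=-y_{j_0}>0$, and let $E$ be an independent standard exponential variable. We first show that $\widehat F(x)=\mathbb P(X-YE\le x)$ is log-concave.

Set $q_j=\max\{1,1/\psi_j\}$ and change variables to
$$T_j=G_j^{1/q_j},\qquad Z=YE+\sum_{y_j<0}|y_j|G_j.$$
The pair $(T,Z)$ is supported on the convex set $\{T>0,\ Z\ge\sum_{y_j<0}|y_j|T_j^{q_j}\}$. On this set its log-density is, up to a constant,
$$\sum_j(q_j\psi_j-1)\log T_j-\sum_{y_j\ge0}T_j^{q_j}-\sum_{y_j<0}\Big(1-\frac{|y_j|}{Y}\Big)T_j^{q_j}-\frac ZY.$$
This function is concave by (1). The constraint $\sum_{y_j>0}y_jT_j^{q_j}-Z\le x$ is jointly convex in $(T,Z,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\widehat F$ is log-concave.

The law of $G_{j_0}+E$ is the size-biased law of $G_{j_0}$. Also $\|G_{j_0}/\psi_{j_0}\|_q\le Cq$ for $q\ge1$, because $\mathbb E\exp(\kappa G_{j_0}/(2\psi_{j_0}))\le2$. Hölder's inequality with $q=\Lambda$ gives
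$$\widehat F(0)=\mathbb E\big[(G_{j_0}/\psi_{j_0})\mathbf 1\{X\le0\}\big]\le C\beta\Lambda.$$
Markov's inequality gives $\widehat F(2\mu)\ge1/2$. By log-concavity, for $u\ge0$,
$$\mathbb P(X<-u)\le\widehat F(-u)\le\widehat F(0)\big(2\widehat F(0)\big)^{u/(2\mu)}\le C\beta\Lambda\,e^{-\Lambda u/(4\mu)}.$$
Integrate this bound over $u>\eta\mu$, and use the bound $\beta$ for $u\le\eta\mu$. We obtain
$$\mathbb EX^-\le\beta\mu\big(\eta+Ce^{-\sqrt\Lambda/4}\big)\le2\beta\eta\mu.\qquad∎$$

For a nonempty set $D$, write $\psi(D)=\sum_{j\in D}\psi_j$, $\bar G_D=G(D)/\psi(D)$ and $y_D=\max_{j\in D}y_j^+$.

**Lemma B.3.**

1. *If $\psi(D)\ge2$, then $\mathbb E[X^-/\bar G_D]\le2(\mathbb EX^-+\beta y_D)$. This part does not require $\beta$ to be small.*
2. *Let $p\in\{\kappa/2,1\}$. Let $L=\sum_Dw_DG(D)\ne0$, where $w_D\ge0$ and each $D$ satisfies $\psi(D)\ge2p$. Then*
$$\mathbb E(X^-/L)^p\le C\beta M^{-p},\qquad\text{where }M=\sum_D\frac{w_D\psi(D)}{y_D+\eta\mu}.$$

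*Proof.* Fix $D$ with $\psi(D)\ge2p$, and let $g=G(D)$. Write $X=g\bar y+X_0$, where $\bar y=\sum_{j\in D}y_jG_j/g\le y_D$. The gamma variable $g$ is independent of $(\bar y,X_0)$.

Split $g=g'+g''$ into independent gamma variables with shapes $\psi(D)-p$ and $p$. Put $z=(g'\bar y+X_0)^-$. Comparing the densities of $g$ and $g'$ gives
$$\mathbb E(X^-/\bar G_D)^p=\frac{\psi(D)^p\,\Gamma(\psi(D)-p)}{\Gamma(\psi(D))}\,\mathbb Ez^p.\tag{5}$$
Let $\mathbb E''$ and $\mathbb P''$ integrate over $g''$ only. When $z>0$, we have $X\le-z+g''y_D$.

If $p=1$, then $g''$ is exponential, and
$$z=\mathbb E''(z-g''y_D)^++y_D\,\mathbb P''(g''y_D<z)\le\mathbb E''X^-+y_D\,\mathbb P''(X<0).$$
The prefactor in (5) is $\psi(D)/(\psi(D)-1)\le2$. This proves part 1.

For either value of $p$, consider two cases.

* If $z\ge2y_D$, then $X^-\ge z/2$ on the event $\{g''\le1\}$.
* If $0<z<2y_D$, then $\mathbb P''(X<0)\ge\mathbb P(g''<z/y_D)\ge c(z/y_D)^p$.

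In both cases $z^p\le C\big(\mathbb E''(X^-)^p+y_D^p\,\mathbb P''(X<0)\big)$. By Hölder's inequality and Lemma B.2,
$$\mathbb E(X^-)^p\le\beta^{1-p}(\mathbb EX^-)^p\le\beta(2\eta\mu)^p.$$
Together with (3) and (5), this gives
$$\mathbb E(X^-/\bar G_D)^p\le C\beta(y_D+\eta\mu)^p.$$
Finally, $L/M$ is a convex combination of the variables $(y_D+\eta\mu)\bar G_D$. Convexity of $x\mapsto x^{-p}$ proves part 2. ∎

We now restore the row index. Put $\varepsilon=\eta^{1/18}$. For a risky state $s$, write $A-A_s=\sum_jw_{sj}G_{sj}$ and define
$$R_s=\frac1{\tau_s}\sum_j\frac{w_{sj}G_{sj}}{y_{sj}^++\eta\mu_s},\qquad M_s=\mathbb E_sR_s.$$
Call $s$ *critical* if $M_s\le\varepsilon^{-1/2}$. Whether $s$ is critical depends only on the other rows.

**Lemma B.4.** $\displaystyle\sum_{s\text{ risky}}\mathbb P(s\text{ is critical})\le1+C\varepsilon^{\kappa/4}.$

*Proof.* Let $\mathcal E_s$ be the event that all four of the following hold:
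$$X_s\ge\varepsilon\mu_s,\qquad\sum_jy_{sj}^2G_{sj}\le\frac{\mu_s^2}\varepsilon,\qquad G_{sj_0}\ge\varepsilon,\qquad R_s\le\frac1\varepsilon.$$
Condition on the other rows, and suppose $s$ is critical. By Lemma B.1 and Markov's inequality, $\mathcal E_s$ has conditional probability at least $1-C\varepsilon^{\kappa/4}$. It therefore suffices to show that the events $\mathcal E_s$ are almost surely disjoint.

Suppose $\mathcal E_s$ and $\mathcal E_t$ both hold, with $s\ne t$. Take $F$ and $h$ from Lemma A.3. Exchanging $s$ and $t$ if necessary, assume $h_{j_0}\ge1/2$. Define
$$K=\sum_jh_jG_{tj},\qquad I_t=\frac1K\sum_j\frac{h_jG_{tj}}{y_{tj}^+/\mu_t+\eta}.$$
Define $I_s$ in the same way from row $s$, with $1-h_j$ in place of $h_j$.

The term $A_s=X_s^+F\sum_jh_jG_{tj}$ is one of the summands of $A-A_t$. Hence $w_{tj}\ge X_s^+Fh_j$, which gives the first inequality below. The second follows by symmetry:
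$$R_t\ge\frac{\tau_sX_s^+}{\tau_t\mu_t}I_t,\qquad R_s\ge\frac{\tau_tX_t^+}{\tau_s\mu_s}I_s.$$
Multiplying them cancels the tree weights, so $R_sR_t\ge\varepsilon^2I_sI_t$.

Lemma B.1 gives $I_s\ge c$. To bound $I_t$, consider two cases.

* If $K\le\eta^{-2/3}$, keep only the term $j_0$. By (1), $I_t\ge\varepsilon/(2\eta K)\ge\varepsilon\eta^{-1/3}/2$.
* If $K>\eta^{-2/3}$, the Cauchy–Schwarz inequality gives
$$\frac1K\sum_jh_jG_{tj}\frac{y_{tj}^+}{\mu_t}\le(\varepsilon K)^{-1/2}\le\varepsilon^{-1/2}\eta^{1/3}.$$
Jensen's inequality then gives $I_t\ge\varepsilon^{1/2}\eta^{-1/3}/2$.

In both cases $R_sR_t\ge c\,\varepsilon^3\eta^{-1/3}=c\,\varepsilon^{-3}$. For small $\beta$, this contradicts $R_sR_t\le\varepsilon^{-2}$. ∎

**Proof of Theorem 1.** Use Lemma A.2 with $k=\lceil\varepsilon^{-\kappa/6}\rceil$. For small $\beta$, we have $k\ge4/\kappa$.

We first note that, for every risky $s$,
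$$\frac{\mathbb E_sA_s}{\mathbb E_sA}\le C\,\mathbb E_s\frac{A_s}A,\qquad\frac{\mathbb E_sH_s}{\mathbb E_sA}\le C\,\mathbb E_s\frac{H_s}A.\tag{6}$$
To see this, recall that $H_s$ is the sum of $A_s=\tau_sX_s^+$ and a nonnegative form. By Lemma B.1, each of these two parts is at least $c$ times its conditional mean with conditional probability at least $3/4$. Markov's inequality gives $A\le4\,\mathbb E_sA$ with conditional probability at least $3/4$. Applying this to $A_s$, and to the part of $H_s$ with the larger mean, proves (6).

We divide the risky states into three classes. The class of $s$ is determined by the rows other than $s$.

*Class 1: $s$ is critical.* Here $\mathbb E_sb_s\le\mathbb P(X_s<0)\le\beta$. By Lemma B.4, this class contributes at most $\beta(1+C\varepsilon^{\kappa/4})$ to $\sum_s\mathbb Eb_s$.

*Class 2: $s$ is not critical and $\mathbb E_sH_s>\frac12\mathbb E_sA$.* Apply Lemma B.3.2 with $p=\kappa/2$, singleton sets, and $L=(A-A_s)/\tau_s$. Since $\min\{1,x\}\le x^p$,
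$$\mathbb E_sb_s\le C\beta M_s^{-\kappa/2}\le C\beta\varepsilon^{\kappa/4}.$$
By (6), $\mathbb E_s[H_s/A]\ge c$ for every state in this class. Since $\sum_sH_s/A\le k$, the class has expected size at most $Ck$. Its contribution is at most $C\beta k\varepsilon^{\kappa/4}\le C\beta\varepsilon^{\kappa/12}$.

*Class 3: $s$ is not critical and $\mathbb E_sH_s\le\frac12\mathbb E_sA$.* Let
$$U=\big\{j:\ y_{sj}>\sigma_s\sqrt{2/(\kappa k)}\big\}.$$
The definition of $\sigma_s$ gives $\psi_s(U)\le\kappa k/2$. Every set $D$ in Lemma A.2 has $\psi_s(D)\ge\kappa k$. Therefore
$$\psi_s(D\setminus U)\ge\tfrac12\psi_s(D)\ge2,\qquad y_{D\setminus U}\le C\mu_sk^{-1/2}.$$
Apply Lemma B.3.2 with $p=1$ to $L=\sum_Dw_DG_s(D\setminus U)\le A$. This form has $\mathbb E_sL\ge\frac12\mathbb E_s(A-H_s)\ge\frac14\mathbb E_sA$. Using (6),
$$\mathbb E_sb_s\le C\beta\big(k^{-1/2}+\eta\big)\frac{\tau_s\mu_s}{\mathbb E_sA}\le C\beta\varepsilon^{\kappa/12}\,\mathbb E_s\frac{A_s}A.$$
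Since $\sum_sA_s/A\le1$, this class contributes at most $C\beta\varepsilon^{\kappa/12}$.

Adding the three contributions, Lemma A.1 gives
$$\mathbb P(\nu^\top V^\pi<\nu^\top v)\le\beta\big(1+C\varepsilon^{\kappa/12}\big).$$
Since $\varepsilon=\Lambda^{-1/36}$, the theorem follows. ∎

### B.2 Proof of Theorem 2

We may assume $\beta\le1/15$. All gamma shapes are now at least one, so every linear function $Z$ of a row is log-concave. We use Grünbaum's inequality for log-concave variables (see Lovász and Vempala, 2007): both $\mathbb P(Z\ge\mathbb EZ)$ and $\mathbb P(Z\le\mathbb EZ)$ are at least $1/e$.

Fix a risky state $s$. Let $m=\mathbb EX_s$, $\bar y=\max_jy_{sj}$ and $\Lambda=\log(1/\beta)$. Since $\beta<1/e$, we have $m>0$. The distribution function of $X_s$ is log-concave, at most $\beta$ at $0$, and at least $1/e$ at $m$. Hence $\mathbb P(X_s<-u)\le\beta e^{-(\Lambda-1)u/m}$ for $u\ge0$, and
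$$\mathbb EX_s^-\le\frac{\beta m}{\Lambda-1}\le0.586\,\beta m.$$

Next, write $X_s=\bar yE+X'$, with $E$ standard exponential and independent of $X'$. Memorylessness gives $\mathbb E[X_s^+\mid X']\ge\bar y\,\mathbb P(X_s>0\mid X')$. Therefore
$$\bar y\le\frac{m+\mathbb EX_s^-}{1-\beta}\le1.12\,m.$$

Use Lemma A.2 with $k=2$. Put $L_s=A-H_s$ and $H_s'=H_s-A_s$, so that $\sum_sH_s'\le A$. If $L_s\ne0$, then $L_s/\mathbb E_sL_s$ is a convex combination of variables $\bar G_D$ with $\psi_s(D)\ge2$. Lemma B.3.1 and Jensen's inequality give
$$\mathbb E_s\frac{X_s^-}{L_s}\le\frac{3.5\,\beta m}{\mathbb E_sL_s}.$$
Since also $\mathbb E_sb_s\le\beta$, we have in all cases
$$\mathbb E_sb_s\le\beta\omega,\qquad\omega=\min\Big\{1,\ \frac{3.5\,\tau_sm}{\mathbb E_sL_s}\Big\}.$$

Consider the linear function of $G_s$
$$Z=(4.5-\omega)\tau_sX_s+(1-\omega)H_s'-\omega L_s.$$
Its conditional mean is at least $3.5\,\tau_sm-\omega\,\mathbb E_sL_s\ge0$. So $Z\ge0$ with conditional probability at least $1/e$. On that event, almost surely, $A>0$ and $4.5A_s+H_s'\ge\omega A$. It follows that
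$$\omega\le e\,\mathbb E_s\frac{4.5A_s+H_s'}A.$$
Summing over $s$ and applying Lemma A.1 bounds the probability in the theorem by $5.5e\beta<15\beta$. ∎

### B.3 Proof of Theorem 3

**Lemma B.5.** *If $Z$ is log-concave, then $\mathbb P(Z<\operatorname{CVaR}_\alpha(Z))\le\beta_\alpha$. Equality holds for exponential $Z$.*

*Proof.* We may assume $Z$ is not constant. Its survival function is log-concave. So $Z$ has the law of $f(E)$, where $E$ is standard exponential and $f$ is increasing and concave. A direct calculation gives $\mathbb E[E\mid E\le\log(1/\alpha)]=m_\alpha$. By Jensen's inequality,
$$\operatorname{CVaR}_\alpha(Z)=\mathbb E[f(E)\mid E\le\log(1/\alpha)]\le f(m_\alpha),$$
with equality when $f$ is linear. Finally, $\mathbb P(E<m_\alpha)=\beta_\alpha$. ∎

**Proof of Theorem 3.** *Upper bounds.* The vector $V^{\psi,\pi}$ is $(1-\alpha)$-safe, so Theorem 1 gives the upper bounds in part 1.

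For $\kappa=1$, each $P_s^\top V^{\psi,\pi}$ is log-concave. By Lemma B.5, the CVaR value is then $\beta_\alpha$-safe. Theorem 1 gives the asymptotic upper bound in part 2.

The explicit bound is trivial when $1-\alpha\ge1/8$. Otherwise,
$$\beta_\alpha\le m_\alpha\le\frac{1-\alpha}2+\frac{(1-\alpha)^2}{6\alpha}\le\Big(\frac12+\frac1{42}\Big)(1-\alpha),$$
and Theorem 2 gives $15\beta_\alpha\le8(1-\alpha)$.

*Lower bounds.* Take two states and one action, with $r=(0,1)$, $\gamma=1/4$ and initial state $1$. Suppose the data contain $N$ transitions from state $1$ to itself, and $N'$ transitions from state $2$ to each of the two states. Then $p=P_1(2)$ has law $\operatorname{Beta}(\kappa,\kappa+N)$.

Let $v=V^{\psi,\pi}$. Since $v(2)\ge1$ and $v(1)\le1/3$, we have $v(2)-v(1)\in[2/3,4/3]$. Moreover,
$$\xi_1=\gamma\big(v(2)-v(1)\big)\big(p-\rho(p)\big).$$
As $N'\to\infty$, $\xi_2\to0$ in probability. In (2) we have $d_1\ge3/4$. So the overestimation probability converges to $\mathbb P(p<\rho(p))$.

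For the quantile, this limit is $1-\alpha$. For CVaR with $\kappa=1$, now let $N\to\infty$. The quantile function of $Np$ converges to that of a standard exponential variable, uniformly on $[0,1-\alpha]$. By Lemma B.5, the probability tends to $\beta_\alpha$. ∎

### B.4 Proof of Proposition 4

Take states $1,\dots,n+1$, initial state $1$, and no data. State $n+1$ is known to be absorbing and has reward one. All other rewards are zero. From $s\le n$, the process moves to $s+1$ with probability $p_s$ and otherwise stays at $s$. The $p_s$ are independent $\operatorname{Beta}(\kappa,\kappa)$ variables.

Put $\lambda=(1-\gamma)/\gamma$ and $q=\rho(p_1)>0$. Solving the two Bellman equations gives
$$V^\pi(1)=\frac1{1-\gamma}\prod_{s=1}^n\Big(1+\frac\lambda{p_s}\Big)^{-1},\qquad V^{\psi,\pi}(1)=\frac1{1-\gamma}\Big(1+\frac\lambda q\Big)^{-n}.$$
If $n^{-1}\sum_s1/p_s>1/q$, then $V^\pi(1)<V^{\psi,\pi}(1)$ for all sufficiently small $\lambda$. By Fatou's lemma, the supremum over $\gamma$ of the overestimation probability is at least
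$$\mathbb P\Big(\frac1n\sum_{s=1}^n\frac1{p_s}>\frac1q\Big).$$
Since $\kappa\le1$, we have $\mathbb E[1/p_1]=\infty$. By the law of large numbers, this probability tends to one as $n\to\infty$. ∎
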